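# Vectorization analysis of CNNs with overlapping kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Feng and Zhou showed that a 2D convolutional neural network (CNN) whose stride equals its kernel size becomes a 1D CNN after the pixels are reordered. We determine how far this extends to ReLU networks with $3\times3$ kernels and stride 2 on $d\times d$ images. Every ordering is allowed, and pixels may be repeated. The width of the 1D network is its filter size times its channel number. If at most $(1+\varepsilon)d^2$ pixel entries are used, with $\varepsilon\le1/2$, the optimal width of a 1D network with stride equal to filter size is $\Theta(\varepsilon^{-1}\log(1+\varepsilon d))$. Without repetition it is $\Theta(d)$. If the width $W$ is fixed, the optimal length of the vector is $d^{2+W^{-1+o(1)}}$, even when the 1D filters may overlap. The lower bounds hold for arbitrary real weights and assume only that the two networks have the same output.

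## 1 Introduction

Deep convolutional neural networks (DCNNs) are mostly applied to images, while much of their approximation theory is written for one-dimensional signals [2]. A natural way to connect the two settings is to list the pixels of an image in a vector. The choice of such a scanning order is also studied in practice [10]. We first fix the two kinds of networks. Throughout, $\sigma(t)=\max\{t,0\}$ acts componentwise.

**Definition 1.** Let $J\ge1$, $d=2^{J+1}-1$ and $\Lambda_j=\{1,\dots,2^{J+1-j}-1\}^2$. A *2D DCNN with $c$ channels* is given by $h_0=X\in[0,1]^{\Lambda_0}$ and
$$h_j(a)=\sigma\Big(\sum_{e\in\{-1,0,1\}^2}A_{j,e}\,h_{j-1}(2a+e)+b_j\Big)\in\mathbb R^c,\qquad a\in\Lambda_j,\ 1\le j\le J.$$
Its output is the value of $h_J$ at the single point of $\Lambda_J$.

This is a network with $3\times3$ kernels, stride 2 and no padding. We call $a\in\Lambda_j$ a *site* of level $j$. Its *center* is $2^ja$, its *children* are the nine sites $2a+e$ of level $j-1$, and its *field* is
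$$Q_j(a)=\{p\in\Lambda_0:\|p-2^ja\|_\infty<2^j\}.$$

**Definition 2.** A *1D DCNN* is a sequence of multi-channel ReLU convolutional layers with filter sizes $s_l$, strides $1\le t_l\le s_l$ and channel numbers $n_l$. Position $p\ge0$ of layer $l$ reads positions $pt_l,\dots,pt_l+s_l-1$ of layer $l-1$. As in [1], missing values are zero and the length is divided by $t_l$, rounding up. The last layer has one position. The *width* is $W=(\max_l s_l)(\max_l n_l)$.

A layer with $s_l=t_l=1$ is *pointwise*. The network is *non-overlapping* if $s_l=t_l$ for all $l$. It is *downsampling* if every layer is pointwise or has stride at least 2.

**Definition 3.** A *vectorization* of length $L$ is a fixed list of $L$ entries, each a pixel or a blank with value zero, in which every pixel occurs. We write $N$ for the number of non-blank entries, so $d^2\le N\le L$. A 1D DCNN *simulates* a 2D DCNN if, applied to the vectorized image, it gives the same output for every $X\in[0,1]^{\Lambda_0}$.

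Li, Feng and Zhou [1, Proposition 3] constructed a bijective vectorization that turns 2D convolutions with stride equal to kernel size into non-overlapping 1D convolutions. It transfers their theory of feature extraction to images at no cost in channels. Overlapping kernels can be treated by unrolling the network into a tree, but for Definition 1 this gives length $9^J\approx d^{3.17}$. We ask what lies between these two constructions.

We prove three results. First, $O(cB)$ channels and length $d^{2+O(1/B)}$ always suffice. Second, this construction is optimal up to constant factors in the width when $N\le\frac32d^2$. Finally, no vectorization of length $d^{2+o(1)}$ works for downsampling networks of bounded width, and the excess in the exponent of the construction is optimal up to a factor $\log^3W$.

## 2 Simulation of 2D DCNNs by 1D DCNNs

### 2.1 The case of linear networks

Overlap is harmless for linear feature extraction. Remove the activations and biases from Definition 1, and pad the image with a zero row and column. A dyadic patch $2^jq+[0,2^j)^2$ meets only the fields of the level-$j$ sites in $q+\{0,1\}^2$, always in the same relative position. The patches of the extracted features therefore span at most $4c$ dimensions. The construction of [1, Theorem 2 and Proposition 3] then extracts these features, up to additive constants, with $4c$ channels and no repeated pixel. The obstructions below thus come from overlap and nonlinearity together.

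### 2.2 The case of ReLU networks

**Theorem 1.** *Let $B\ge128$ be a power of two, and put*
$$N_0=d^2\max\{1,d/B\}^{300/B}.$$
*There is a vectorization with $N\le N_0$ and $L\le4N_0$, depending only on $d$ and $B$, with the following property. Every 2D DCNN with $c$ channels is simulated by a non-overlapping 1D DCNN with filter sizes 1 and 4, at most $2520\,cB$ channels, and depth $O(\log d\log B)$.*

The proof is given in Appendix A. The network stores the coarse features along the boundary of a square. It recomputes the fine features along the seams between squares from repeated pixels. A counter in base 4 makes all positions of a layer perform the same work, as weight sharing requires.

## 3 Lower bound analysis

### 3.1 The case of few repeated pixels

Consider the one-channel *averaging network*
$$h_j(a)=\sigma\Big(\frac19\sum_e h_{j-1}(2a+e)-\beta\Big),\qquad \beta=\frac1{20J}.$$
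Fix a vectorization and a 1D DCNN of width $W$ that simulate it. Put $\omega=W$ if the 1D network is non-overlapping. Otherwise put $\omega=WD$, where $D$ is the number of layers that are not pointwise. Let $O$ be the set of pixels that occur exactly once.

Call an interval $I$ of the vector *narrow* if the output is determined by the entries outside $I$ together with $\omega$ continuous real functions of the entries in $I$.

**Lemma 2.** *Give the entries weights in $[0,4]$ with total $\mu\ge8$. Some narrow interval has weight in $[\mu/4,3\mu/4]$.*

*Proof.* A non-overlapping network is a tree. Give each position the total weight of the entries below it, and choose a position of weight greater than $\mu/2$ in the lowest possible layer. It is not an entry, and each position that it reads has weight at most $\mu/2$. The shortest initial run of these positions with weight at least $\mu/4$ has weight at most $3\mu/4$. This run carries at most $W$ numbers, so the entries below it form a narrow interval.

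In general, let $P_0$ be the shortest prefix of weight at least $\mu/4$. Its weight is at most $\mu/4+4\le3\mu/4$. Let $P_l$ be the initial segment of positions in layer $l$ whose windows lie in $P_{l-1}$. Positions outside $P_l$ read at most the last $s_l-1$ positions of $P_{l-1}$. Hence all values outside these segments depend on $P_0$ through at most $\sum_l(s_l-1)n_{l-1}\le WD$ continuous functions. If the output position lies in the last segment, the output itself serves as the only such function. ∎

Say that $I$ *divides* a site if its field contains a pixel of $O$ placed in $I$ and a pixel of $O$ placed outside $I$.

**Lemma 3.** *A narrow interval divides at most $16\omega$ sites of each level $k\ge1$.*

*Proof.* Otherwise there is a set $U$ of more than $\omega$ divided sites in one residue class modulo $4\mathbb Z^2$. Their fields are disjoint. Let $X^0$ equal $k\beta$ on these fields and 1 elsewhere.

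At $X^0$, the preactivations of level $l<k$ are at least $(k-l)\beta>0$. Thus, near $X^0$, a preactivation of level $k$ is an average of $X$ over its field, with positive weights, minus $k\beta$. At $X^0$ it vanishes on $U$.

A site $a\notin U$ has a child whose field misses all the chosen fields. Indeed, at most one $u\in U$ satisfies $\|a-u\|_\infty\le1$. If there is one, take the child $2a+(a-u)$, and otherwise take any child. The preactivation at $a$ is therefore at least $(1-k\beta)/9$. A site of level $k+1$ has at most one child in $U$, so every later preactivation is at least
$$\tfrac8{81}(1-J\beta)-J\beta>0.$$

For each $u\in U$, take the two pixels showing that $u$ is divided. Add $\xi_u$ to the one placed in $I$ and $\eta_u$ to the other. For small $\xi,\eta$ the output has the form
$$F(\xi,\eta)=\text{affine}(\xi,\eta)+\sum_{u\in U}\sigma(\alpha_u\xi_u+\alpha'_u\eta_u),\qquad\alpha_u,\alpha'_u>0.$$
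The entries in $I$ depend only on $\xi$, and the others only on $\eta$. Since $|U|>\omega$, the Borsuk–Ulam theorem gives an arbitrarily small $\xi\ne0$ such that the $\omega$ functions agree at $\xi$ and $-\xi$. Then $F(\xi,\cdot)=F(-\xi,\cdot)$. But if $\xi_u\ne0$, these functions have their kinks in the variable $\eta_u$ at different points. This is a contradiction. ∎

**Theorem 4.** *There is an absolute constant $\gamma>0$ such that every simulation of the averaging network satisfies*
$$|O|\le d^2\,(\gamma d/\omega)^{-\gamma/\omega}.$$
*In particular, $\omega\ge\gamma d$ if no pixel is repeated.*

*Proof.* Extend the formula for $Q_j(a)$ to all $a\in\mathbb Z^2$, and put
$$G_j=\{a\in\mathbb Z^2:Q_j(a)\cap O\ne\emptyset\}\subset\{0,\dots,2^{J+1-j}\}^2.$$
Thus $G_0=O$. For a finite set $A\subset\mathbb Z^2$, let $\partial A$ be the number of grid edges leaving $A$. Counting occupied rows and columns gives $\partial A\ge4\sqrt{|A|}$.

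Fix $1\le j\le J-1$. We first show that every $A\subset G_j$ with $|A|\ge8$ splits into two parts of size at least $|A|/4$, joined by at most $640\omega$ edges. Choose a representative pixel in $Q_j(a)\cap O$ for each $a\in A$. A pixel is chosen at most four times. Apply Lemma 2 with these multiplicities, and split $A$ according to whether the representative is placed in the resulting interval.

Two adjacent points have a common parent in $\mathbb Z^2$. Replace it by the nearest point $u\in\Lambda_{j+1}$. Then $Q_{j+1}(u)$ contains both fields, and both points lie in the $5\times5$ square centered at $2u$, which has 40 edges. Each edge between the two parts therefore gives a divided site, and each site arises at most 40 times. Lemma 3 gives the bound $640\omega$.

Put $M=(2560\omega)^2$. Starting from $G_j$, split every piece with more than $M$ points. Each piece produced has at least $M/4$ points, so there are at most $4|G_j|/M$ splits. Every final piece $A$ satisfies $\partial A\ge4|A|/\sqrt M$. Consequently
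$$\partial G_j\ge\frac{4|G_j|}{\sqrt M}-2\cdot640\omega\cdot\frac{4|G_j|}{M}=\frac{2|G_j|}{\sqrt M}.$$

If $a\in G_{j-1}$, all its parents lie in $G_j$. So $a/2$ is a point of $G_j$, the midpoint of an edge of $G_j$, or the center of a unit square with all corners in $G_j$. There are $2|G_j|-\partial G_j/2$ such edges and at most $|G_j|$ such squares. With $\rho=1/(4\sqrt M)$, we obtain
$$|G_{j-1}|\le4|G_j|-\tfrac12\partial G_j\le4(1-\rho)|G_j|.$$
Iterating gives
$$|O|\le e^{-\rho j}(d+1+2^j)^2\le d^2\exp(-\rho j+2^{j+2}/d).$$

Let $\gamma=1/163840$, so that $\gamma/\omega=\rho/16$. If $\rho d<16$, the assertion is trivial. Otherwise take $j=\lfloor\log_2(\rho d/4)\rfloor$, which lies between 2 and $J-1$. Then
$$|O|\le d^2e^{-\rho(j-1)}\le d^2(\rho d/16)^{-\rho}\le d^2(\gamma d/\omega)^{-\gamma/\omega}.\qquad∎$$

**Corollary 5.** *Let $0\le\varepsilon\le1/2$. The least width with which non-overlapping 1D DCNNs simulate every one-channel 2D DCNN using $N\le(1+\varepsilon)d^2$ is*
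$$\Theta\Big(\frac{\log(1+\varepsilon d)}{\varepsilon}\Big).$$
*The constants are absolute, and the quotient is read as $d$ when $\varepsilon=0$.*

*Proof.* Since $N\ge2d^2-|O|$, we have $|O|\ge(1-\varepsilon)d^2\ge e^{-2\varepsilon}d^2$. For $y=\gamma d/W$, Theorem 4 gives $y\log y\le2\varepsilon d$. Hence $y=O(\varepsilon d/\log(1+\varepsilon d))$, which is the lower bound.

For the upper bound, apply Theorem 1 with $B$ the least power of two above $C\varepsilon^{-1}\log(1+\varepsilon d)$, where $C$ is a large constant. If $\varepsilon d\le1$, then $B\ge d$ and $N=d^2$. Otherwise $d/B\le\varepsilon d$, and $N_0\le e^{\varepsilon/2}d^2\le(1+\varepsilon)d^2$. ∎

### 3.2 The case of fixed width

Theorem 4 says nothing once every pixel may occur twice. One might hope that a few shifted copies of the ordering in [1] would suffice, each covering the seams of the others. The next result rules this out. Its proof is in Appendix B.

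**Theorem 6.** *There is an absolute constant $\gamma'>0$ with the following property. For every $W\ge2$ and every $d=2^{J+1}-1$, there is a 2D DCNN with three channels such that any simulation by a downsampling 1D DCNN of width at most $W$ has*
$$L\ge\frac1{100s}\,d^{\,2+\gamma'/(W\log^3W)},$$
*where $s$ is the largest filter size of the 1D network.*

Theorems 1 and 6 immediately give the following.

**Corollary 7.** *Let $\mu(W)$ be the infimum of the exponents $\mu$ such that, for all large $d$, every three-channel 2D DCNN is simulated with $L\le d^\mu$ by a downsampling 1D DCNN of width at most $W$. For an absolute constant $C$ and all sufficiently large $W$,*
$$\frac{\gamma'}{W\log^3W}\le\mu(W)-2\le\frac CW.$$
*With bounded filter sizes, length $O(d^2)$ is attainable with $O(\log d)$ channels and requires $\Omega(\log d/(\log\log d)^3)$ channels.*

## 4 Discussion and Conclusion

The closest earlier separation is due to Sharir and Shashua [3], who proved that overlap increases the expressive power of convolutional arithmetic circuits. Levine, Sharir, Cohen and Shashua [4] represented overlapping circuits as tensor networks with duplicated inputs. These results concern product nonlinearities and tensor ranks. They do not bound the amount of duplication needed by a ReLU network that may choose its own ordering.

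The choice between storing and recomputing boundary features is familiar from fused-layer implementations of CNNs [5]. Theorem 1 combines it with George's nested dissection [6], at every scale and under weight sharing. The memory needed to evaluate a convolution is studied in [11, 12]. Our use of isoperimetry follows the spirit of the pebbling bounds of Hong and Kung [7]. Those bounds assume that a prescribed computation graph is evaluated, whereas a simulating network here need not compute any hidden feature of the original one. Lemma 3 is a continuous communication argument of the type introduced by Abelson [8]. The curves in Appendix B are a form of lexicographic differentiation [9].

Neither lower bound uses weight sharing, and Theorem 4 holds for any continuous activation in the 1D network. Both concern exact simulation, and we make no claim about approximate simulation. The factor $\log^3W$ in Corollary 7 remains open.

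In summary, the vectorization of [1] extends to overlapping linear convolutions at a constant cost. For overlapping ReLU networks, a non-overlapping simulation without repetition needs width of order $d$. Repeating one percent of the pixels lowers the optimal width to order $\log d$, while bounded width forces a polynomial increase in length.

## 5 Appendix A

*Proof of Theorem 1.* Write $B=2^b$.

**Rims and crosses.** Let $u$ be a site of level $j$, and use its center as the origin. For $0\le i\le j$, define two sets of sites.

- The *$i$-rim* of $u$ consists of the sites of levels $l=i,\dots,j$ whose centers $p$ satisfy $\|p\|_\infty=2^j-2^l$. It contains $u$ and has at most $16\cdot2^{j-i}$ elements.
- The *$i$-cross* of $u$ consists of the level-$i$ sites whose centers lie on a coordinate axis and satisfy $\|p\|_\infty<2^j$. It has $4\cdot2^{j-i}-3$ elements.

The four children with $e\in\{-1,1\}^2$ are the *corner children*. Consider a site of level $l<j$ whose center $p$ lies in the field of $u$ and off the axes. It belongs to the $l$-rim of a corner child exactly when $|p_1|$ or $|p_2|$ belongs to $\{2^l,2^j-2^l\}$.

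Let $i\le l<j$. It follows that every child of a site in the $(l+1)$-cross lies in the $l$-cross or in the $i$-rim of a corner child. Likewise, every site in the $i$-rim of $u$ lies in a cross of level at least $i$ or in the $i$-rim of a corner child. Thus the values on the $i$-rim of $u$ can be computed from those on its $i$-cross and on the four corner $i$-rims.

This *gluing* takes $j-i$ ReLU layers and creates at most $4c\,2^{j-i}$ new values. Its weights depend on $i$ and $j$, but not on the location of $u$. All stored values are nonnegative, so ReLU layers can copy them.

**A common schedule.** We define a sequence of lists of *tasks*, each task having a level. The first list has one task of level $J$. Suppose a list has $\nu_j$ tasks of level $j$ and highest level $m$. Its *cutoff* is $i=\max\{m-b,0\}$. The next list is formed as follows.

1. For each $j>i$, split $\nu_j\bmod4$ of the original tasks of level $j$. Replace each by four tasks of level $j-1$ and $4\cdot2^{j-i}-3$ tasks of level $i$.
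2. Add at most three blank tasks of level $i$, so that every multiplicity is divisible by four.
3. Deal the tasks into four lists with identical multiplicities. Their common type is the next list.

The highest level and the cutoff each decrease by zero or one. In particular, no task ever lies below the cutoff.

Let $P=\sum_j\nu_j2^{j-i}$. The sum of $2^{j-i}$ over the split tasks is at most $6B$. Steps 1 and 2 therefore add at most $12B+24B+3\le39B$ to $P$. Step 3 divides by four, and lowering the cutoff multiplies by at most two. Thus the next value satisfies $P'\le(P+39B)/2$. Since initially $P\le B$, we always have
$$P\le39B.\tag{A.1}$$

**Length.** Define the area of a list by $A=\sum_j\nu_j(2^{j+1}-1)^2$. Initially $A=d^2$. While $i\ge1$, we have $A\ge4^m=B^24^i$, and hence
$$4A'\le A+(24B+3)4^{i+1}\le(1+100/B)A\le2A.$$
During this phase $A\ge4^{b+1}$, while initially $A<4^{J+1}$. So the phase lasts $k\le2\max\{J-b,0\}$ steps, and the area $A_k$ at its end satisfies
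$$4^kA_k\le d^2e^{100k/B}\le N_0.$$

When $i=0$, splitting preserves area, because
$$4(2^j-1)^2+4\cdot2^j-3=(2^{j+1}-1)^2.$$
From then on, area is added only by blank tasks, and $A'=\lceil A/4\rceil$. We stop when $A=1$, that is, at a single task of level zero. The complete 4-ary tree of lists has $4^{k+\lceil\log_4A_k\rceil}\le4N_0$ leaves.

Assign the output site to the task at the root. When a task is split, assign its corner children and its $i$-cross to the new tasks. Unsplit tasks keep their sites, and descendants of blank tasks are blank. Use the same splitting and dealing rule at all nodes of the same depth.

The leaves now list pixels and blanks. Every pixel occurs, since each split covers the field of the split site. At most $4^kA_k\le N_0$ leaves are non-blank.

**The network.** At each node, store the values on the $i$-rims of its tasks, where $i$ is its cutoff. Values belonging to blank tasks are irrelevant. Working upward, one layer of filter size 4 and stride 4 concatenates the data of four nodes. Their cutoff is at most $i$, so they supply all the required rims and crosses. At most $b$ pointwise layers then perform the gluings and discard unused values.

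These operations are identical at all nodes of the same depth, so they are convolutional layers. By (A.1), the number of channels is at most
$$4\cdot16\cdot39\,cB+24\,cB=2520\,cB.$$
At the root we retain only the output site. The tree has depth $O(\log d)$, which gives the stated network depth. ∎

## 6 Appendix B

We prove Theorem 6 by testing the 1D network on inputs close to many kinks of the 2D network at once. Each position of the 1D network can discover the signs of only a few new preactivations. Discovering signs at one level forces the discovery of many signs at the level below.

Let $b\ge1$ be the least integer with $2^b\ge2^{15}b^2W$, and put
$$B=2^b,\qquad\zeta=\frac1{bB},\qquad m=\Big\lfloor\frac{J-2}{b}\Big\rfloor.$$
Then $bB=O(W\log^3W)$, so it suffices to prove $L\ge d^{2+\zeta}/(100s)$. If $m<1$, then $d^\zeta\le2$, and this follows from $L\ge d^2$. Assume $m\ge1$.

### The 2D network

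Let $\mathcal L=\{1,1+b,\dots,1+mb\}$, $g_0=X$ and $y_0=0$. Define $g_j(a)=g_{j-1}(2a)$ and
$$z_j(a)=\sum_e2^{-|e_1|-|e_2|}y_{j-1}(2a+e)+\mathbf 1_{j\in\mathcal L}\Big(g_{j-1}(2a+(1,1))-\frac12\Big).$$
Put $y_j=|z_j|$ for $j\in\mathcal L$, and $y_j=z_j$ otherwise. The three channels $\sigma(z_j),\sigma(-z_j),g_j$ realize this recursion as a 2D DCNN.

Call $\mathcal U_k=\Lambda_{1+kb}$ *tier $k$*, for $0\le k\le m$, and let $\mathcal U$ be the disjoint union of the tiers. A site $u=a$ of level $j\in\mathcal L$ receives the pixel $2^{j-1}(2a+(1,1))$. These pixels are distinct. Write their values as $\frac12+x_u$, and set all other pixels to zero.

Iterating the mask $2^{-|e_1|-|e_2|}$ gives bilinear interpolation. Hence, for $u\in\mathcal U_k$,
$$z_u=x_u+\sum_{v\in\mathcal U_{k-1}}\phi_u(v)|z_v|,\qquad\phi_u(v)=\prod_{r=1}^2\sigma\big(1-|v_r/B-u_r|\big),\tag{B.1}$$
where the sum is empty for $k=0$. Since $J\notin\mathcal L$, the first output channel is
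$$F(x)=\sum_{u\in\mathcal U_m}\alpha_u|z_u|,\qquad\alpha_u>0.\tag{B.2}$$

For $f\in\mathbb R^{\mathcal U}$ and $v\in\mathcal U_k$, define
$$(Pf)_v=\sum_{u\in\mathcal U_{k+1}}\phi_u(v)f_u,$$
with $Pf=0$ on tier $m$.

### Test curves

Order $\mathcal U$ by increasing tier, and lexicographically within each tier. Denote this order by $\prec$, and let $n(v)\ge1$ be the rank of $v$. For $\epsilon\in\{-1,1\}^{\mathcal U}$, use (B.1) to define $x^\epsilon(t)$ by $z_v=\epsilon_vt^{n(v)}$. This is a valid input for small $t>0$, and
$$\langle f,x^\epsilon(t)\rangle=\sum_v\big(f_v-\epsilon_v(Pf)_v\big)\epsilon_vt^{n(v)}.\tag{B.3}$$
Say that $f$ is *balanced at $v$* if $f_v=\epsilon_v(Pf)_v$. By downward induction on the tier, only $f=0$ is balanced everywhere.

Every nonzero affine function of $x$ therefore has a fixed nonzero sign on the curve for small $t$. We assign an affine function, its *germ*, to each neuron of the 1D network. The entries of the vector are already affine in $x$. At a neuron, form the appropriate affine combination of the input germs. Keep it if its sign on the curve is positive, and replace it by zero otherwise. Each neuron agrees with its germ on the curve for small $t$.

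For a subspace $E\subset\mathbb R^{\mathcal U}$, put
$$E_u=\{f\in E:f\text{ is balanced at every }v\prec u\}.$$
We say that $E$ *inspects* $u$ if some $f\in E_u$ has $f_u\ne0$ or $(Pf)_u\ne0$. Enlarging $E$ can only enlarge the inspected set.

A *gate* is a position of a layer with stride at least 2, together with the pointwise layers that follow it. Initial pointwise layers are absorbed into the first gates. Once only one position remains, all later layers are absorbed into that gate. A gate *inspects* the sites inspected by the span of the gradients of its input germs.

A set $\mathcal G$ of gates is *closed* if it contains every gate read by one of its members. Let $K(\mathcal G)$ be the union of the sets inspected by its gates. This set depends on $\epsilon$, which we now choose uniformly at random.

**Lemma 8.** *Let $\mathcal G$ be closed.*

*(a) Changing signs outside $K(\mathcal G)$ changes no germ and no inspected set of a gate in $\mathcal G$. Thus fixing the signs on $K(\mathcal G)$ partitions $\{-1,1\}^{\mathcal U}$ into subcubes.*

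*(b) Add gates that together read at most $w$ scalars, all being entries, padding zeros or outputs of $\mathcal G$. Let $Z$ be the set of newly inspected sites. Conditionally on any subcube in (a),*
$$\mathbb E\,e^{\lambda|Z|}\le e^{3\lambda w},\qquad0\le\lambda\le1/4.$$

*Proof.* Fix a subspace $E$ and scan the sites in order. At an uninspected site $u$, balance holds on all of $E_u$ for either sign. Hence changing uninspected signs changes neither the spaces $E_u$ nor the inspected set.

For $0\ne f\in E$, the first site where $f$ is unbalanced is inspected. Its term in (B.3) is the leading term, and it is unchanged. So the sign of every affine function with gradient in $E$ is unchanged. All germs inside a gate are affine combinations of its input germs. Induction through the gates proves (a).

For (b), let $E$ be the span of the $w$ input gradients. It is fixed on the subcube, and it inspects every site inspected by an added gate. During the scan, $E_u$ depends only on earlier signs. At an inspected site $u\notin K(\mathcal G)$, the sign $\epsilon_u$ is therefore a fresh fair coin. At least one of the functionals $f\mapsto f_u\pm(Pf)_u$ is nonzero on $E_u$. So the dimension drops with probability at least $1/2$.

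Nothing is inspected once the dimension is zero. Thus $|Z|$ is stochastically dominated by the number of tosses needed to obtain $w$ heads. Its exponential moment is at most
$$\big(e^\lambda/(2-e^\lambda)\big)^w\le e^{3\lambda w}.\qquad∎$$

### Expansion between tiers

For $k<m$, a *block* of tier $k$ is a set $Bq+\{1,\dots,B-1\}^2\subset\mathcal U_k$. Its *corners* are the points $q+\{0,1\}^2$ in the coordinates of tier $k+1$. On a block, $Pf$ is a bilinear polynomial. This polynomial is nonzero if $f$ is nonzero at some corner.

Rows are indexed by the first coordinate. *Mark* the sites of each block outside its first two rows. A nonzero bilinear polynomial vanishes identically on at most one row, and has at most one zero on every other row. It is therefore nonzero on at least $(B-4)^2$ marked sites, and on at least four sites of the first two rows.

**Lemma 9.** *Fix $\epsilon$ and a set $\mathcal G$ of gates. Let $\kappa_k$ be the number of marked sites of tier $k$ in $K(\mathcal G)$.*

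*(a) If the inputs of these gates depend on at most $\ell$ entries of the vector, then $\kappa_0\le\ell$.*

*(b) If $1\le k<m$ and $\kappa_k>0$, then $\kappa_{k-1}\ge(B-4)^2(\sqrt{\kappa_k}+1)^2$.*

*(c) If $\mathcal G$ contains the output gate, then $\kappa_{m-1}\ge(B-4)^2|\mathcal U_m|$.*

*Proof.* Call $f$ *$k$-admissible* if it lies in the span of the input gradients of one gate in $\mathcal G$ and is balanced on all tiers below $k$. Let $S_k$ consist of the sites $u\in\mathcal U_k$ at which some $k$-admissible vector is nonzero. We first prove
$$\kappa_k\le|S_k|\qquad(k<m).\tag{B.4}$$

In one block, let $u_1\prec\dots\prec u_r$ be the marked inspected sites outside $S_k$. Choose a vector $f^i$ witnessing the inspection of $u_i$. Each $f^i$ is $k$-admissible, so it vanishes at all these sites. Consequently
$$(Pf^i)_{u_i}\ne0,\qquad(Pf^i)_{u_l}=0\quad(l<i).$$
The bilinear polynomials $Pf^i$ on this block are linearly independent, so $r\le4$.

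If $r\ge1$, then $Pf^1$ is nonzero at four sites of the first two rows. These sites precede $u_1$, so balance shows that $f^1$ is nonzero there. They are unmarked elements of $S_k$ and compensate for the $r$ exceptions. Summing over the blocks proves (B.4). Part (a) follows, since all input gradients are supported on a common set of at most $\ell$ variables.

Now let $1\le k\le m$, and consider a block of tier $k-1$ with a corner in $S_k$. Choose a $k$-admissible $f$ that is nonzero at this corner. It is balanced throughout tier $k-1$ and below. Hence every site of the block with $(Pf)_v\ne0$ is inspected, which gives at least $(B-4)^2$ marked sites.

If $S_k\ne\emptyset$, the number of such blocks is
$$|S_k-\{0,1\}^2|\ge(\sqrt{|S_k|}+1)^2.$$
This is the Brunn–Minkowski inequality for $S_k+[0,1]^2$ and a unit square. Together with (B.4), it proves (b).

Finally, let $f$ be the gradient of the germ of the first output channel. Compare the coefficients of $t^{n(v)}$ in (B.2) and (B.3). This shows that $f$ is balanced below tier $m$, and that $f_u=\alpha_u\epsilon_u\ne0$ on tier $m$. Thus $S_m=\mathcal U_m$, which proves (c). ∎

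### Proof of Theorem 6

Number the layers of gates by $l=1,\dots,D$, and put $T_l=t_1\cdots t_l$ and $T_0=1$. The gate at position $p$ of layer $l$ has the nominal receptive field $[pT_l,pT_l+R_l)$, where $R_l=1+\sum_{i\le l}(s_i-1)T_{i-1}$. Since $2\le t_i\le s_i\le s$,
$$T_l\le R_l\le2sT_{l-1}\le sT_l.\tag{B.5}$$

For an interval $I$, let $\mathcal G(I)$ be the closed set of gates whose nominal fields lie in $I$. Let $\kappa_k(I)$ be its counts from Lemma 9. Define
$$\theta=(B+2)^2,\qquad M=B^2/64,\qquad\Phi(I)=\max\Big\{|I|,\ \max_{0\le k<m}\theta^k\kappa_k(I)\Big\}.$$
We claim that, whenever $|I|$ is a power of two,
$$\mathbb E\,\Phi(I)\le|I|^{1+\zeta/3}.\tag{B.6}$$

An interval of length one contains no gate, so the claim holds for it. Let $|I|=2\ell$, with halves $I_1,I_2$. Let $I_0$ be the interval of length $2\ell/B^2$ centered at the cut if $\ell\ge B^2$, and let it be empty otherwise. Put
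$$\mathcal G'=\bigcup_{i=0}^2\mathcal G(I_i),\qquad Z=K(\mathcal G(I))\setminus K(\mathcal G'),\qquad\Sigma=\sum_{i=0}^2\Phi(I_i).$$

Every gate in $\mathcal G(I)\setminus\mathcal G'$ crosses the cut and has $\ell/B^2<R_l\le2\ell$. By (B.5), these gates occupy at most $\log_2(2sB^2)+1\le4b$ layers. In one layer, they read positions whose fields start at distance less than $R_l$ from the cut. There are at most $4s$ such positions, carrying at most $4W$ scalars.

Add these gates one layer at a time, applying Lemma 8(b) with $\lambda=2/M$. The quantity $\Sigma$ is constant on each subcube for $\mathcal G'$. Successive conditioning gives
$$\mathbb E\big[\Sigma e^{2|Z|/M}\big]\le e^{96bW/M}\,\mathbb E\,\Sigma.\tag{B.7}$$

Next we show that $\Phi(I)\le\Sigma e^{2|Z|/M}$ for every $\epsilon$. Write $a_k=\theta^k\kappa_k(I)$ and $Z_k=Z\cap\mathcal U_k$. Lemma 9(a) gives $a_0\le|I|\le\Sigma$. For $1\le k<m$, at least one of the following cases applies.

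1. If $\kappa_k(I)\le M$, then $a_k\le a_{k-1}$. This follows from Lemma 9(b), since $(B-4)(1+8/B)\ge B+2$.
2. If $|Z_k|\ge M/2$, then $a_k\le e^{2|Z_k|/M}a_{k-1}$. This follows from Lemma 9(b), since $\theta\le e(B-4)^2$.
3. Otherwise $a_k\le\Sigma+\theta^k|Z_k|\le\Sigma+a_k|Z_k|/M$, with $|Z_k|/M<1/2$. Hence $a_k\le\Sigma e^{2|Z_k|/M}$.

Induction on $k$ gives $a_k\le\Sigma\exp(2\sum_{i\le k}|Z_i|/M)$, as required.

By (B.7) and the induction hypothesis on the length,
$$\mathbb E\,\Phi(I)\le e^{96bW/M}(1+B^{-2})\,2\ell^{1+\zeta/3}.$$
Our choice of $B$ ensures that
$$\frac{96bW}{M}+\frac1{B^2}\le\frac{6145\,bW}{B^2}\le\frac{6145}{2^{15}}\,\zeta\le\frac\zeta3\log2.$$
This proves (B.6).

The last layer of gates receives at least two positions, so $T_{D-1}<L$. By (B.5), the field of the output gate lies in an interval $I$ whose length is a power of two and at most $4sL$. For every $\epsilon$, Lemma 9(c) gives
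$$\Phi(I)\ge e^{-1}\theta^m|\mathcal U_m|\ge\frac9{64e}\,d^2(1+2/B)^{2m}.$$
Here we used $|\mathcal U_m|=(2^{J-mb}-1)^2$ and $J-mb\ge2$. Since $m\ge(\log_2d)/b-2$,
$$(1+2/B)^{2m}\ge e^{2m/B}\ge e^{-4/B}d^{2\zeta}.$$
Combining these estimates with (B.6) yields
$$(4sL)^{1+\zeta/3}\ge d^{2+2\zeta}/25.$$
Finally, $(2+2\zeta)/(1+\zeta/3)\ge2+\zeta$, and therefore $L\ge d^{2+\zeta}/(100s)$. ∎
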